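# Maximum-Effect Subgroup Discovery Is Equivalent to Supervised Learning Exactly When Simpson's Paradox Can Occur

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the subgroup that gains most from a treatment is a basic problem in medicine and policy. Under a partition-based model, Yang et al. (2025) showed that ordinary supervised learning suffices for this task. Their result leaves open whether a specialized causal method could find the subgroup when the partition is too hard to learn.

We settle this question by a dichotomy that holds for every continuous effect measure, every compact convex design, and every family of partitions. If pooling two groups can never produce a Simpson-type anomaly, a plug-in heuristic selects the best subgroup at a cost independent of the partition. Otherwise, *any* discovery method can be converted in polynomial time into a supervised learner for the whole partition model, even a method that only chooses between two given halves of the population. Observational studies fall on the second side. For them, subgroup discovery, average effect estimation, pointwise effect estimation and supervised learning are polynomially equivalent, both in samples and in time. The loss in sample size is quadratic, up to logarithms, and this is optimal. Finally, we characterize the leaf-additive tree criteria that always identify the maximizer: they are exactly the strictly proper supervised losses, computed within treatment arms.

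## Introduction

Subgroup discovery looks for a part of the population, usually described by a short rule, on which some quantity is exceptional. When that quantity is the effect of a treatment, a natural target is the *maximum-effect subgroup*. Many criteria have been designed to guide the search (Su et al. 2009; Dusseldorp and Van Mechelen 2014; Athey and Imbens 2016).

Yang et al. (2025) ask which of these criteria is appropriate, and whether anything specifically causal is needed. In their model, the features affect the outcome only through the cell of an unknown partition. They prove that one of the cells is a best subgroup. They conclude that one may fit the partition by supervised learning and then compare the cells.

This shows that supervised learning is sufficient, but it might still be a detour. A subgroup effect is one number, while a regression function consists of many, and Yang et al. themselves regard pointwise estimation as much harder. In a randomized trial this view is correct: two subgroups can be compared by their differences in means, however complex the outcome model is. If a similar shortcut existed under confounding, a causal method could succeed where all supervised learners fail.

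We prove that there is no such shortcut, and we identify the property that decides the matter.

- **A dichotomy** (Theorem 1). Either the pooled effect obeys a maximum principle and a plug-in heuristic suffices, or discovery is equivalent to supervised learning.
- **The exchange rate** (Theorem 2). In the second case, a discovery method with $n$ records implies a learner with about $n^2$ examples. The square cannot be improved.
- **Observational data** (Theorem 3). In the model of Yang et al., finding the best subgroup is polynomially equivalent to learning all pointwise effects. So is estimating a single average effect.
- **The valid criteria** (Theorem 4). Among leaf-additive criteria, only supervised losses always find the maximizer.

Theorems 1–3 concern arbitrary algorithms, not only tree-based ones.

## Related Work

Three lines of work are relevant.

The first proposes and analyzes particular methods. Besides the criteria cited above, Yang et al. (2026) extend the partition-based recipe to Kullback–Leibler deviation under support constraints. Ihlo and Behr (2026) explain how confounding breaks the usual causal splitting criterion and propose a correction. Bonvini, Kennedy, and Keele (2023) give minimax rates for level sets of a smooth effect. These papers neither classify the valid criteria nor reduce learning to discovery.

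The second gives statistical lower bounds for effect estimation. Robins and Ritov (1997) showed that an unknown propensity score can make an average effect impossible to estimate uniformly. Zeng et al. (2024) determine the rate, up to logarithms, for an unstructured discrete covariate. Such bounds concern particular models and do not address running time. Our reduction applies to every family of partitions and preserves efficiency.

The third, which is technically closest, derives learners from tests. Vadhan (2017) proved that PAC learning is equivalent to refuting random labels, and Kothari and Livni (2018) proved an agnostic version. Both use the hybrid argument of Yao (1982). That argument yields an advantage of order $1/n$, and hence a cubic sample overhead after boosting. We use the same idea. We add an encoding of a noisy regression problem as a subgroup problem, and a second-moment bound that saves a factor $n$ in the number of boosting rounds.

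Our boosting steps adapt level-set boosting (Kalai and Servedio 2005; Long and Servedio 2005; Globus-Harris et al. 2023) and logistic boosting by filtering (Bradley and Schapire 2007). The pooling anomaly is a one-sided form of the amalgamation paradox of Good and Mittal (1987). Quadratic gaps between detecting and learning a signal also appear in Kong and Valiant (2018).

## Theory

We first recall supervised learning and the causal model. We then define subgroup discovery for a general effect measure, and last we state the dichotomy.

### Preliminaries

**Partitions and supervised learning.** The feature space $\mathcal X$ is finite, and none of our reductions depends on its size. Let $\mathcal P$ be any family of partitions of $\mathcal X$, such as the trees with $k$ leaves. A *$\mathcal P$-function* is a function that is constant on the cells of some member of $\mathcal P$.

A *supervised learner with error $\varepsilon$* receives independent examples $(X,Y)$ with $Y\in[0,1]$. Their distribution is arbitrary, except that $f(x)=E[Y\mid X=x]$ is a $\mathcal P$-function. The learner returns a predictor $h$ with $E(h(X)-f(X))^2\le\varepsilon$, where the expectation includes the training data. The predictor may be any randomized program; fixing its coins at random leaves the expected error unchanged. Labels are *noiseless* if $Y=f(X)\in\{0,1\}$.

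**Adding one split.** Append a binary feature $Z$. The family $\mathcal P^+$ consists of the partitions in which one of the halves $\{Z=0\}$, $\{Z=1\}$ is a single cell and the other is divided by a member of $\mathcal P$. This adds one leaf to a tree, or one rule to a rule list.

**The causal model.** In the model of Yang et al. (2025), the treatment $T$ and outcome $Y$ are binary and there is no hidden confounder. Both functions
$$\mu_t(x)=P(Y=1\mid do(T:=t),X=x),\qquad t\in\{0,1\},$$
are constant on the cells of the partition. The propensity $P(T=1\mid X=x)$ is unknown and may vary within cells. Except in Theorem 4, we assume it lies in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2)$.

### Causal subgroup discovery

To treat trials, observational studies and other settings together, write a record as $(X,O)$, where $O$ takes finitely many values. In the causal setting, $O=(T,Y)$.

**Definition 1 (Design and effect measure).** A *design* is a compact convex set $\mathcal D$ of distributions of $O$. An *effect measure* is a continuous function $\tau:\mathcal D\to\mathbb R$. In a *$\mathcal P$-model*, $X$ has an arbitrary distribution, and the law $q(x)\in\mathcal D$ of $O$ given $X=x$ is a $\mathcal P$-function. The effect of a subgroup $Q$ of positive probability is
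$$A(Q)=E[\tau(q(X))\mid X\in Q].$$

Let $A^*=\max_Q A(Q)$. Since $A(Q)$ is an average, some cell attains $A^*$; we call it a *best cell*. The usual treatment effect corresponds to the *risk difference*
$$\tau(q)=q(Y=1\mid T=1)-q(Y=1\mid T=0).$$

To make our converse as strong as possible, we relieve the method of the search for rules.

**Definition 2 (Selection).** A *selection method* receives $n$ independent records and a list $\mathcal Q$ of subgroups. Each has probability at least $\alpha$, and one is a best cell. The method has *accuracy $\varepsilon$* if, in every such model, it returns a $Q\in\mathcal Q$ with $A(Q)\ge A^*-\varepsilon$ with probability at least $3/4$.

The *two-halves problem* is the special case of $\mathcal P^+$-models in which $Z$ is a fair coin, the undivided half is a best cell, and the list consists of the two halves.

Theorem 3 will also cover methods that construct their own subgroup. In running times, we count as one step an evaluation of $\tau$, a projection onto $\mathcal D$, or a draw from a given member of $\mathcal D$. The notation $\tilde O$ hides logarithmic factors.

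### The dichotomy

Let $q_Q=E[q(X)\mid X\in Q]$ be the pooled law of $Q$. The *plug-in heuristic* estimates each $q_Q$ by empirical frequencies, projects the estimate onto $\mathcal D$, and returns the candidate with the largest value of $\tau$. In general, the pooled effect $\tau(q_Q)$ differs from $A(Q)$.

**Definition 3 (Simpson-free).** The measure $\tau$ is *Simpson-free* on $\mathcal D$ if, for all $q,q'\in\mathcal D$ and $0<u<1$,
$$\tau((1-u)q+uq')\le\max\{\tau(q),\tau(q')\},$$
with strict inequality whenever $\tau(q)\ne\tau(q')$.

In optimization this property is called explicit quasiconvexity. Theorem 1 of Yang et al. (2025) establishes it for the true effect $A$. Here we ask it of the pooled effect, for which any amount of confounding destroys it.

**Proposition 1.** *The risk difference is not Simpson-free on the design $\{q:\eta\le q(T=1)\le1-\eta\}$.*

*Proof.* Put $b=1/2-\eta$. Under $q_\pm$, let $T$ and $Y$ be independent with means $1/2\pm b$ and $1/2\pm1/4$. Both laws have effect zero. Mix them with weight $(1+z)/2$ on $q_+$. The mixture has risk difference
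$$\frac{\operatorname{Cov}(T,Y)}{\operatorname{Var}(T)}=\frac{b(1-z^2)}{1-4b^2z^2}\le b-b(1-4b^2)z^2. \tag{1}$$
At $z=0$ this equals $b>0$. ∎

We now state our main result.

**Theorem 1 (Dichotomy).** *Fix a design $\mathcal D$, an effect measure $\tau$ and $\varepsilon\in(0,1)$.*

*(a) Suppose $\tau$ is Simpson-free. Then the plug-in heuristic has accuracy $\varepsilon$ with $C\alpha^{-1}\log(2|\mathcal Q|)$ records, for every family of partitions. The constant $C$ depends only on $\mathcal D,\tau,\varepsilon$.*

*(b) Suppose $\tau$ is not Simpson-free. Then there is $\varepsilon'>0$, depending only on $\mathcal D,\tau,\varepsilon$, such that the following holds for every $\mathcal P$. Any method that solves the two-halves problem with accuracy $\varepsilon'$ from $n$ records yields a supervised learner for $\mathcal P$ with error $\varepsilon$ from $\tilde O(n^{5/2}/\varepsilon)$ examples. The learner and its predictor run in time polynomial in $n$, $1/\varepsilon$ and the running time of the method.*

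*(c) In either case, a supervised learner whose error is small enough in terms of $\mathcal D,\tau,\varepsilon,\alpha$ yields a selection method with accuracy $\varepsilon$. The method calls the learner once for each value of $O$.*

Part (b) is proved in the next section. Part (c) is the direction of Yang et al., and its proof is deferred to the appendix.

*Proof of (a).* We claim that there is $\delta>0$ with the following property. If $\pi$ is a probability measure on $\mathcal D$ with mean $\bar\pi$, and $\tau\le c$ holds $\pi$-almost surely, then
$$\tau(\bar\pi)\ge c-\delta\quad\Longrightarrow\quad\int\tau\,d\pi\ge c-\varepsilon. \tag{2}$$

Suppose not, and take counterexamples with $\delta\to0$. By weak compactness and continuity, a subsequence has a limit $(\pi,c)$ such that $\tau\le c$ almost surely, $\tau(\bar\pi)\ge c$, and $\int\tau\,d\pi\le c-\varepsilon$. In particular, $S=\{\tau\le c-\varepsilon\}$ has positive mass.

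The sublevel sets of $\tau$ are closed and convex. Hence the mean $q$ of $\pi$ conditioned on $S$ has $\tau(q)\le c-\varepsilon$. If $\pi(S)=1$, this is already a contradiction. Otherwise, the mean $q'$ conditioned on the complement has $\tau(q')\le c$. Definition 3 gives $\tau(\bar\pi)<c$, by the weak inequality if $\tau(q')<c$ and by the strict one if $\tau(q')=c$. This contradiction proves (2).

By Chernoff bounds and uniform continuity, the stated number of records estimates every $\tau(q_Q)$ within $\delta/2$, with probability at least $3/4$. A best cell has pooled effect $A^*$, so the returned $Q$ has $\tau(q_Q)\ge A^*-\delta$. Apply (2) with $c=A^*$ to the law of $q(X)$ given $X\in Q$. ∎

The two conclusions exclude each other. In case (a), the number of records stays bounded even for the family of all partitions, for which learning needs $\Omega(|\mathcal X|)$ examples. The table classifies some common settings. For the two ratios, the arm means are restricted to $[0.1,0.9]$.

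| Setting | Case | Reason |
|---|---|---|
| Risk difference, trial with fixed allocation | (a) | linear |
| Risk ratio, same design | (a) | ratio of linear functions |
| KL divergence from a fixed positive law | (a) | convex |
| Risk difference, observational study | (b) | Proposition 1 |
| Covariance of two binary targets | (b) | the laws $q_\pm$ above |
| Odds ratio, trial with fixed allocation | (b) | $(\mu_0,\mu_1)=(0.5,0.1)$ and $(0.9,0.5)$ both give $1/9$, but pool to $9/49$ |

## Learning the Partition Model from a Discovery Method

We now prove Theorem 1(b). The two-halves method is first turned into a test, the test into a weak predictor, and the weak predictor into a learner. We may assume that the method returns one of the halves on every input, by stopping it at its time bound.

### From a choice between halves to a test

Take $q,q'$ that violate Definition 3, ordered so that $\tau(q)\le\tau(q')$. Put
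$$q^u=(1-u)q+uq',\qquad \psi(u)=\tau(q^u).$$
Some interior $u$ has $\psi(u)\ge\psi(1)$ and $\psi(u)>\psi(0)$. Hence the *smallest* maximizer $u_0$ of $\psi$ lies in $(0,1)$. Define
$$\kappa=\tfrac12\min\{u_0,1-u_0\},\qquad \omega(t)=\min_{0\le u\le u_0-\kappa t}\big(\psi(u_0)-\psi(u)\big).$$
Then $\omega(t)>0$ for $0<t\le1$. We assume that the method has accuracy
$$\varepsilon'=\frac{\varepsilon}{8}\,\omega\big(\sqrt{\varepsilon/2}\big). \tag{3}$$
We will obtain error $4\varepsilon$, and rescaling $\varepsilon$ then gives the theorem.

For features $x=(x_1,\dots,x_n)$ and numbers $r\in[-2,2]^n$, consider the following experiment. Draw independent fair bits $B,Z_1,\dots,Z_n$. Independently for each $i$, draw
$$O_i\sim\begin{cases}q^{u_0}&\text{if }Z_i=B,\\ q^{u_0+\kappa r_i}&\text{if }Z_i\ne B.\end{cases}$$
Run the method on the records $(x_i,Z_i,O_i)$. Let $F(x,r)$ be the probability that it returns the half $\{Z=B\}$.

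The function $F$ is affine in each $r_i$. Moreover, $F(x,0)=1/2$, because for $r=0$ the records are independent of $B$.

Let $P$ be a distribution of examples whose regression function $f$ is a $\mathcal P$-function. For a level $a\in[0,1]$ and a sign $s\in\{-1,1\}$, define the *advantage*
$$\operatorname{adv}(P,a,s)=E\,F\big(X_{1:n},\,s(Y_{1:n}-a)\big)-\tfrac12 .$$

**Lemma 1.** *If $E_P(f(X)-a)^2\ge\varepsilon$, then $\operatorname{adv}(P,a,s)\ge1/4$ for at least one sign $s$.*

*Proof.* Since $|f-a|\le1$, we have $P(|f(X)-a|\ge\sqrt{\varepsilon/2})\ge\varepsilon/2$. Choose $s$ so that $s(f(X)-a)\le-\sqrt{\varepsilon/2}$ with probability at least $\varepsilon/4$.

Given $B$, the records are independent and identically distributed. On $\{Z=B\}$, the law of $O$ is $q^{u_0}$. On the other half, its law given $X=x$ is $q^{u_0+\kappa s(f(x)-a)}$, because $q^u$ is affine in $u$. All these laws lie in $\mathcal D$, so the records follow a $\mathcal P^+$-model.

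Since $u_0$ maximizes $\psi$, the half $\{Z=B\}$ is a best cell. The effect of the other half is smaller by at least $(\varepsilon/4)\,\omega(\sqrt{\varepsilon/2})=2\varepsilon'$. The method therefore returns $\{Z=B\}$ with probability at least $3/4$. ∎

Thus the pooling anomaly converts prediction error into a loss of effect, and the method is obliged to notice that loss.

### From the test to a predictor

To predict at a new point, we insert it into the dataset and measure how its outcome influences the choice of half.

**Lemma 2.** *From $n$ examples of $P$ one can construct a randomized function $g$ with $|g|\le1/4$, evaluated by $2n$ runs of the method, such that for a fresh $X$*
$$E\big[g(X)(f(X)-a)\big]=\frac{\operatorname{adv}(P,a,s)}{n},\qquad E\,g(X)^2\le\frac1{8n}.$$
*The expectations include the construction of $g$.*

*Proof.* Write $\partial_iF$ for the derivative in $r_i$, which does not depend on $r_i$. Put $R_j=s(Y_j-a)$. Draw $i$ uniformly from $\{1,\dots,n\}$ and $\rho$ uniformly from $[0,1]$, and set
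$$g_0(x)=s\,\partial_iF\big((X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_n),\,\rho R\big).$$
This function does not use $(X_i,Y_i)$. We have
$$\begin{aligned}
\operatorname{adv}(P,a,s)&\overset{(a)}{=}E\int_0^1\sum_{j=1}^nR_j\,\partial_jF(X_{1:n},\rho R)\,d\rho\\
&\overset{(b)}{=}n\,E\big[(Y_i-a)\,g_0(X_i)\big]\overset{(c)}{=}n\,E\big[(f(X)-a)\,g_0(X)\big],
\end{aligned}$$
where in:

(a) we integrate along the segment from $0$ to $R$ and use $F(x,0)=1/2$;

(b) we use that $i$ and $\rho$ are uniform;

(c) we use that $(X_i,Y_i)$ is independent of $g_0$.

For the second moment, fix $x$ and $r\in[-1,1]^n$. Let $\xi_1,\dots,\xi_n\in\{-2,2\}$ be independent with means $r_j$, so that $\operatorname{Var}\xi_j\ge3$. Since $F$ is affine in each coordinate,
$$\operatorname{Cov}(F(x,\xi),\xi_j)=\partial_jF(x,r)\operatorname{Var}\xi_j .$$
The centered $\xi_j$ are orthogonal, so Bessel's inequality gives
$$3\sum_j\partial_jF(x,r)^2\le\operatorname{Var}F(x,\xi)\le\tfrac14 .$$
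Hence $E\,g_0(X)^2=E\,g_0(X_i)^2\le1/(12n)$.

Finally, $\partial_iF=(F|_{r_i=2}-F|_{r_i=-2})/4$. Define $g$ by replacing each of these two probabilities with its frequency in $n$ runs of the experiment. Then $|g|\le1/4$, and $g$ is unbiased for $g_0$ with variance at most $1/(32n)$. The claim follows from $1/12+1/32<1/8$. ∎

### From the predictor to a learner

The method is only guaranteed to work on partition models. Subtracting a nonconstant predictor from the labels, or reweighting examples by their noisy labels, would generally leave this class. We therefore work within the level sets of the current predictor.

*Proof of Theorem 1(b).* Let $L=\lceil2\sqrt n\rceil$. We maintain a randomized predictor $h$ with values in $\{0,1/L,\dots,1\}$, starting from $h=0$. Each evaluation of $h$ uses fresh coins. Let $P_a$ be the law of a fresh example given $h(X)=a$. Its regression function is still $f$.

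One round has three steps.

1. Draw $N$ fresh examples and sort them by their value of $h$.
2. For each level $a$ with at least $(2J+1)n$ examples, estimate both advantages $\operatorname{adv}(P_a,a,\pm1)$, using $J$ independent runs for each. Call the level *active* if an estimate is at least $3/16$.
3. For each active level, build $g$ by Lemma 2 with such a sign, from $n$ unused examples of that level. Whenever $h(x)=a$, the new predictor rounds $a+g(x)$ randomly and without bias to an adjacent multiple of $1/L$, and clips the result to $[0,1]$. Other levels are unchanged.

Call the round *good* if every estimate is within $1/16$ of the truth, and every level of probability at least $\varepsilon/(L+1)$ has enough examples. By Chernoff bounds, we can choose $J=O(\log(n/\varepsilon))$ and $N=O(JnL/\varepsilon)$ so that a round is good with probability at least $1-\varepsilon/(16n)$.

Condition on the past, on the levels of the new examples, and on step 2, and suppose the round is good. The examples used in step 3 are still independent draws from their respective $P_a$.

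An active level has advantage at least $1/8$. Rounding adds variance at most $1/(4L^2)$, and clipping cannot increase the error. By Lemma 2, the expected squared error on an active level therefore changes by at most
$$-\frac{2}{8n}+\frac1{8n}+\frac1{4L^2}\le-\frac1{16n}.$$

Let $\Psi=E(f(X)-h(X))^2$ be the current error. By Lemma 1, an inactive level has either probability below $\varepsilon/(L+1)$ or conditional error below $\varepsilon$. Inactive levels thus contribute at most $2\varepsilon$ to $\Psi$. Since squared errors are at most $1$, the active levels have total probability at least $\Psi-2\varepsilon$.

Allowing for rounds that are not good, the next error $\Psi'$ satisfies
$$E[\Psi'\mid\text{past}]\le\Psi-\frac{\Psi-2\varepsilon}{16n}+\frac{\varepsilon}{16n}=3\varepsilon+\Big(1-\frac1{16n}\Big)(\Psi-3\varepsilon).$$
After $M=\lceil16n\ln(1/\varepsilon)\rceil$ rounds, the expected error is at most $4\varepsilon$. The learner uses $MN=\tilde O(n^{5/2}/\varepsilon)$ examples. Evaluating $h$ takes at most $2nM$ runs of the method, so the total time is polynomial. ∎

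### The optimal number of examples

For noiseless labels the level sets can be avoided, and the reduction becomes optimal.

**Theorem 2.** *Suppose $\tau$ is not Simpson-free. There is $\varepsilon_0>0$ such that, for every $\mathcal P$ and every $\varepsilon$, a two-halves method with accuracy $\varepsilon_0$ and $n$ records yields:*

*(a) a learner for noiseless labels with error $\varepsilon$, using $\tilde O(n^2/\varepsilon^3)$ examples and polynomial time as in Theorem 1;*

*(b) a learner for noisy labels with error $\varepsilon$, using $\tilde O(n^2/\varepsilon^2)$ examples, which need not be efficient.*

*The exponent $2$ is optimal. For every fixed accuracy and every $v$, some family has a two-halves method with $O(\sqrt v)$ records, while noiseless learning with error $1/10$ needs more than $v/2$ examples.*

The proof is deferred to the appendix. Thus a specialized method can reduce the sample size of supervised learning to roughly its square root, and no further.

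### Consequences for observational data

We return to the causal model, in which the propensity may vary within cells.

**Theorem 3.** *Let $(\mathcal P_k)$ be families of partitions indexed by a size parameter. Consider the following tasks, the first four in the causal model over $\mathcal P_k^+$.*

1. *Solve the two-halves problem with accuracy $\varepsilon$.*
2. *Given that a best cell has probability at least $\alpha$, construct a subgroup $Q$ that, with probability $1-\varepsilon$, has $P(X\in Q)\ge\alpha/2$ and $A(Q)\ge A^*-\varepsilon$. The subgroup may be given by any membership program.*
3. *Estimate the average treatment effect within $\varepsilon$, with probability $3/4$.*
4. *Estimate the pointwise effect $\mu_1-\mu_0$ with mean squared error $\varepsilon$.*
5. *Perform supervised learning for $\mathcal P_k$ with error $\varepsilon$.*

*If one task can be solved with a number of records polynomial in $k$, $1/\varepsilon$ and, where present, $1/\alpha$, then all can. The same holds for polynomial time.*

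The proof is deferred to the appendix. Task 2 is the finite-sample form of the problem of Yang et al. Their recipe therefore loses at most a polynomial against every competing method, provided that the supervised learner is a best possible one.

Hardness results for learning now transfer to causal inference. Daniely and Vardi (2021) prove that, if local pseudorandom generators with polynomial stretch exist, then polynomial-size DNF formulas cannot be PAC learned in polynomial time, with any efficiently evaluable hypotheses. A rule list partitions the space according to the first rule that applies.

**Corollary 1.** *Let $\mathcal P_k$ consist of the rule lists with $k$ rules on $k$ binary features. Under that assumption, no polynomial-time method solves the observational two-halves problem with the constant accuracy $\varepsilon_0$. Polynomially many records suffice if time is unrestricted, and a constant number suffices in a randomized trial.*

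*Proof.* A DNF formula with $k$ terms is a $\mathcal P_k$-function, so Theorem 2(a) gives the first claim. There are $2^{O(k^2)}$ rule lists, so least squares learns them from polynomially many examples, and Theorem 3 gives the second. The third is Theorem 1(a). ∎

### Which criteria identify the maximizer

We last answer the other question of Yang et al. In this subsection, all propensities and arm means range over $(0,1)$.

The *table* of a leaf $Q$ is $m=(P(X\in Q,T=t,Y=y))_{t,y}$. It has total mass $|m|$, arm masses $p_0,p_1$ and pooled arm means $\mu_0,\mu_1$. We write $\Delta(m)=\mu_1-\mu_0$.

**Definition 4 (Sound criterion).** A *criterion* is a continuous function $\phi$ on the positive tables of mass at most one, such that $\phi(\delta m)\to0$ as $\delta\to0$ for each $m$. The score of a tree is the sum of $\phi$ over its leaves of positive probability.

The criterion is *sound* if the following holds for every $k$ and every causal model whose partition is a tree with at most $k$ leaves. In each highest-scoring tree with at most $k$ leaves, each leaf with the largest $\Delta$ has effect $A^*$.

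Soundness only asks that the best leaf be right. It nevertheless determines the form of the criterion.

**Theorem 4.** *A criterion is sound if and only if*
$$\phi(m)=p_0\,G_0(\mu_0)+p_1\,G_1(\mu_1) \tag{4}$$
*for strictly convex functions $G_0,G_1$ on $(0,1)$.*

*Proof.* Suppose (4) holds. By Jensen's inequality in each arm, the true partition has the highest score. Another tree ties with it only if both outcome means are almost surely constant on each of its leaves. In such a tree, $\Delta$ equals the true effect on every leaf, and a leaf that meets a best cell in positive probability has effect $A^*$. Hence $\phi$ is sound.

Conversely, suppose $\phi$ is sound. We only use models with one ordered feature. Such a model is a sequence of positive tables of total mass one, and the leaves of a tree are intervals.

*Step 1: splitting never lowers the score.* Let $|m+m'|<1$ and $\Delta(m)>\Delta(m')$. Choose a table $c$ with the remaining mass and $\Delta(c)<\Delta(m)$. Consider the model $(m',m,c)$ with $k=3$.

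Only the middle point has effect $A^*$, and only the finest tree has that point as a leaf. This tree must therefore be the unique maximizer. Comparing it with $(m'+m,c)$ gives
$$\phi(m+m')<\phi(m)+\phi(m')\qquad\text{whenever }\Delta(m)\ne\Delta(m'). \tag{5}$$
By continuity, the weak inequality holds for all pairs.

*Step 2: splitting a cell never raises the score.* Let $m,m'$ have the same arm means, with $|m+m'|<1$. Choose $c$ with the remaining mass. Choose $c'$ with $|c'|=|c|$ and $\Delta(c')>\max\{\Delta(m),\Delta(c)\}$. The model
$$(m,\ m',\ \delta c',\ (1-\delta)c)$$
has three cells, since the first two points form one cell.

Take $k=3$. Soundness forces the maximizer to isolate the third point, and only the true partition does so. Therefore
$$\phi(m+m')+\phi(\delta c')+\phi((1-\delta)c)\ge\phi(m)+\phi(m')+\phi(\delta c'+(1-\delta)c).$$
Letting $\delta\to0$ and using Step 1 gives $\phi(m+m')=\phi(m)+\phi(m')$.

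For fixed arm means, $\phi$ is thus continuous and additive in $(p_0,p_1)$, and hence linear:
$$\phi(m)=p_0\,g_0(\mu_0,\mu_1)+p_1\,g_1(\mu_0,\mu_1),$$
with $g_0,g_1$ continuous. By homogeneity, we may now ignore the bound on the total mass.

*Step 3: the arms separate.* Let $\beta,\lambda\in(0,1)$. Apply the weak form of (5) to two tables with arm masses $(\delta\beta,\lambda)$ and $(\delta(1-\beta),1-\lambda)$, and arm means $(\mu_0,\mu_1)$ and $(\mu_0',\mu_1)$. Letting $\delta\to0$ and then $\lambda\to1$ gives
$$g_1(\beta\mu_0+(1-\beta)\mu_0',\ \mu_1)\le g_1(\mu_0,\mu_1).$$
For every $\mu_0$, the first argument on the left can be any point of $(0,1)$. Hence $g_1$ does not depend on its first argument. Symmetrically, $g_0$ does not depend on its second.

This proves the form (4). Applying (5) to tables whose means differ in only one arm shows that $G_0$ and $G_1$ are strictly convex. ∎

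Strictly convex functions are exactly the negated Bayes risks of strictly proper losses (Savage 1971). Thus (4) says that a sound tree predicts the outcome in each arm as well as possible. The Gini index and cross-entropy, computed within arms, are sound.

No criterion that depends only on the size of a leaf and its difference in means is sound. This includes $|m|\Delta(m)^2$, the population form of the unweighted Causal Tree criterion. The joint likelihood of $(T,Y)$ is also unsound, because it spends leaves on the propensity.

## Conclusion and Discussion

We determined when maximum-effect subgroup discovery requires supervised learning. If the pooled effect is Simpson-free, the partition can be ignored when candidates are compared. Otherwise, every discovery method contains a supervised learner that can be extracted in polynomial time. For observational data, this turns the reduction of Yang et al. into an equivalence, and supervised losses are the only sound leaf-additive criteria.

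The results have limits. The reductions assume that the method works for all feature distributions, and they do not exclude polynomial savings. Theorem 1(a) concerns the comparison of candidates, not the search through exponentially many rules. Theorem 4 concerns exact maximization at the population level, under a leaf budget and without an externally supplied propensity score. Finally, for *efficient* learning from *noisy* labels, we have only shown that the best exponent of $n$ lies between $2$ and $5/2$.

## References

Athey, S.; and Imbens, G. 2016. Recursive partitioning for heterogeneous causal effects. *PNAS* 113(27).

Bartlett, P. L.; and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR* 3.

Bonvini, M.; Kennedy, E. H.; and Keele, L. J. 2023. Minimax optimal subgroup identification. arXiv:2306.17464.

Bradley, J. K.; and Schapire, R. E. 2007. FilterBoost: Regression and classification on large datasets. *NeurIPS*.

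Daniely, A.; and Vardi, G. 2021. From local pseudorandom generators to hardness of learning. *COLT*.

Dusseldorp, E.; and Van Mechelen, I. 2014. Qualitative interaction trees. *Statistics in Medicine* 33(2).

Globus-Harris, I.; Harrison, D.; Kearns, M.; Roth, A.; and Sorrell, J. 2023. Multicalibration as boosting for regression. *ICML*.

Good, I. J.; and Mittal, Y. 1987. The amalgamation and geometry of two-by-two contingency tables. *Annals of Statistics* 15(2).

Ihlo, N. A.; and Behr, M. 2026. Splitting the difference: Interpretable causal forests for treatment effect heterogeneity and bias. arXiv:2609.16971.

Kalai, A. T.; and Servedio, R. A. 2005. Boosting in the presence of noise. *JCSS* 71(3).

Kong, W.; and Valiant, G. 2018. Estimating learnability in the sublinear data regime. *NeurIPS*.

Kothari, P. K.; and Livni, R. 2018. Improper learning by refuting. *ITCS*.

Long, P. M.; and Servedio, R. A. 2005. Martingale boosting. *COLT*.

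Robins, J. M.; and Ritov, Y. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *JASA* 66.

Su, X.; Tsai, C.-L.; Wang, H.; Nickerson, D. M.; and Li, B. 2009. Subgroup analysis via recursive partitioning. *JMLR* 10.

Vadhan, S. 2017. On learning vs. refutation. *COLT*.

Yang, L.; Li, Z.; van Leeuwen, M.; and Salehkaleybar, S. 2025. Learning subgroups with maximum treatment effects without causal heuristics. arXiv:2511.20189.

Yang, L.; Huang, Q.; van Stein, N.; Bäck, T.; van Leeuwen, M.; and Li, Z. 2026. Optimal subgroup discovery at every support threshold. arXiv:2611.03053.

Yao, A. C. 1982. Theory and applications of trapdoor functions. *FOCS*.

Zeng, Z.; Balakrishnan, S.; Han, Y.; and Kennedy, E. H. 2024. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

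## Appendix I: Additional Proofs

### Proof of Theorem 1(c)

For each value $o$, learn the $\mathcal P$-function $P(O=o\mid X=x)$. Let $\hat q(x)$ be the Euclidean projection of the vector of predictions onto $\mathcal D$. Projection does not increase the distance to $q(x)$.

The function $\tau$ is bounded and uniformly continuous. By Markov's inequality, a small enough learning error therefore gives
$$E_X|\tau(\hat q(X))-\tau(q(X))|\le\alpha\varepsilon/4$$
with probability at least $7/8$. The average of $\tau(\hat q(X))$ over each candidate is then within $\varepsilon/4$ of its effect.

With probability $7/8$, a further $O(\alpha^{-1}\varepsilon^{-2}\log(2|\mathcal Q|))$ records estimate all these averages within $\varepsilon/4$. Return the candidate with the largest estimate. ∎

### Proof of Theorem 2

**Part (a).** Let $\varepsilon_0$ be the value of (3) at $\varepsilon=1/4$. With noiseless labels, $(f-1/2)^2=1/4$ everywhere. Lemma 1 therefore applies with $a=1/2$ under every feature distribution.

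Put $\sigma=2f-1$ and $\ell(z)=\ln(1+e^{-z})$. We maintain a randomized real score $S$, initially zero. An example has weight
$$w=-\ell'(\sigma S)=\frac1{1+e^{\sigma S}}.$$
Run at most $M=\lceil8n/\varepsilon^2\rceil$ rounds of the following form.

1. Draw $N$ fresh examples and keep each with probability $w$. The kept examples follow a distribution $P_w$ that is still labelled by $f$.
2. If fewer than $2\varepsilon N$ are kept, stop.
3. Otherwise, estimate both advantages $\operatorname{adv}(P_w,1/2,\pm1)$ and choose the sign with the larger estimate. Build $g$ by Lemma 2 from $n$ unused kept examples, and add it to $S$.

The final predictor is $\mathbf 1\{S>0\}$.

By Chernoff bounds, $N=\tilde O(n/\varepsilon)$ ensures the following in each round, except with probability $\varepsilon/M$. The learner stops only if $Ew\le4\varepsilon$. It continues only if $Ew\ge\varepsilon$, and then the chosen sign has advantage at least $1/8$. Call any other round *faulty*.

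For $|t|\le1/4$, we have $\ell''(z+t)\le|\ell'(z+t)|\le e^{1/4}|\ell'(z)|$. Taylor's theorem gives
$$\ell(z+t)\le\ell(z)-|\ell'(z)|\,(t-t^2).$$
Given $X$, the coins of $g$ are independent of those of $S$. By Lemma 2, a continuing round that is not faulty therefore lowers $E\,\ell(\sigma S)$, in expectation, by at least
$$Ew\cdot E_{P_w}[\sigma g-g^2]\ge\varepsilon\Big(\frac1{4n}-\frac1{8n}\Big)=\frac{\varepsilon}{8n}.$$

The loss is nonnegative and starts at $\ln2$. The expected number of rounds completed before the first stop or fault is thus at most $8n/\varepsilon$. By Markov's inequality and a union bound, with probability at least $1-2\varepsilon$ the learner stops with $Ew\le4\varepsilon$.

A misclassified example has $w\ge1/2$, so the error is then at most $8\varepsilon$. The expected error is at most $10\varepsilon$, from $MN=\tilde O(n^2/\varepsilon^3)$ examples. Rescaling $\varepsilon$ proves (a).

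**Part (b).** Let $v$ be the VC dimension of the sets that are unions of cells of a member of $\mathcal P$. Take the uniform distribution on a shattered set of size $v$, with a uniformly random labelling. A learner with at most $v/2$ examples has expected squared error at least $1/8$. Part (a) with error $1/10$ therefore gives $v=\tilde O(n^2)$.

Every $\mathcal P$-function with values in $[0,1]$ is an average of indicators of such unions, since $f=\int_0^1\mathbf 1\{f>t\}\,dt$. A class of VC dimension $v$ has Rademacher complexity $O(\sqrt{v/N})$ on $N$ examples. Averaging does not increase this complexity, and the squared loss increases it by at most a constant factor (Bartlett and Mendelson 2002). Least squares over the $\mathcal P$-functions thus has error $O(\sqrt{v/N})$, which proves (b).

**Optimality.** Let $\mathcal P$ contain all partitions of $v$ points into at most two cells. The lower bound for learning was just shown. We give a two-halves method with any fixed accuracy $\varepsilon$.

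Let $\bar q$ be the pooled law of a half, and let $D=E\|q(X)-\bar q\|$ within that half. By uniform continuity, there is a constant $c>0$ such that $D\le2c$ implies that the effect of the half is within $\varepsilon/2$ of $\tau(\bar q)$.

Suppose $D>2c$. The two cells have weights $w_j$ and laws $q_j$ with
$$w_1(q_1-\bar q)=-w_2(q_2-\bar q).$$
Hence $w_j\|q_j-\bar q\|=D/2$, and *both* laws are at distance more than $c$ from $\bar q$.

Let $e_o$ be the unit vector of the value $o$. For two records of the half with the same feature value $x$, the statistic
$$\langle e_O-\bar q,\ e_{O'}-\bar q\rangle$$
has mean $\|q(x)-\bar q\|^2$. This mean exceeds $c^2$ if $D>2c$, and it is zero in the undivided half.

Under any distribution on $v$ points, $O(\sqrt v)$ records contain such a pair with probability at least $1/2$. Take a constant number of these batches, and estimate $\bar q$ from a constant number of further records. With probability at least $7/8$, thresholding the average statistic at $c^2/2$ keeps the undivided half and discards any half with $D>2c$.

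Estimate the pooled effects of the remaining halves within $\varepsilon/4$, with probability $7/8$, and return the larger. The returned half has pooled effect at least $A^*-\varepsilon/2$, and hence true effect at least $A^*-\varepsilon$. ∎

### Proof of Theorem 3

Each reduction below has polynomial overhead in both records and time.

**(1 ⇒ 5).** Apply Theorem 1(b) with the segment from $q_-$ to $q_+$ in Proposition 1. The models constructed in Lemma 1 are causal models whose propensity is constant on cells and lies in $[\eta,1-\eta]$. Here $u_0=1/2$ and $\kappa=1/4$, and (1) gives $\omega(t)\ge b(1-4b^2)t^2/4$. The accuracy (3) is therefore polynomial in $\varepsilon$.

**(5 ⇒ 4).** Learn $\mu_0$ and $\mu_1$ separately in each half, from the records of the corresponding arm. A half of probability $O(\varepsilon)$ may be ignored. By overlap, passing from the feature distribution of an arm to that of the half multiplies squared errors by at most $1/\eta$.

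**(4 ⇒ 3 ⇒ 1).** Averaging the estimated pointwise effect over fresh features solves task 3. Each half is itself a causal model. Estimate both of their effects within $\varepsilon/2$, raising the confidence by taking medians, and return the larger.

**(4 ⇒ 2).** By Markov's inequality, with probability $1-\varepsilon/2$ we obtain a deterministic $h$ with
$$E|h-(\mu_1-\mu_0)|\le\alpha\varepsilon/16 .$$
Then $P(h\ge A^*-\varepsilon/2)\ge7\alpha/8$. By the Dvoretzky–Kiefer–Wolfowitz inequality, polynomially many fresh features estimate all probabilities $P(h\ge c)$ within $\alpha/8$, with probability $1-\varepsilon/2$.

Take the largest $c$ whose estimate is at least $3\alpha/4$, and let $Q=\{h\ge c\}$. Then $c\ge A^*-\varepsilon/2$ and $P(X\in Q)\ge\alpha/2$. Hence $A(Q)\ge c-\varepsilon/8\ge A^*-\varepsilon$.

**(2 ⇒ 1).** We use sequential covering. At each step, estimate the uncovered probability of each half within $\varepsilon$. If an estimate is below $2\varepsilon$, return that half. Otherwise, solve task 2 on the uncovered population, with $\alpha=\varepsilon$ and with accuracy and failure probability $\varepsilon^2/20$, and cover the subgroup it returns. The promise of task 2 holds, because what remains of the undivided half is still a best cell.

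Each step covers probability at least $\varepsilon^2/2$, so there are at most $2/\varepsilon^2$ steps. With polynomially many records for the estimates, all steps succeed with probability at least $3/4$.

In that event, the nonnegative deficit $A^*-(\mu_1-\mu_0)$ integrates to at most $\varepsilon^2/20$ over the covered region. The returned half has probability $1/2$, of which at most $3\varepsilon$ is uncovered, and the deficit never exceeds $2$. Its effect is therefore at least
$$A^*-2(\varepsilon^2/20+6\varepsilon)\ge A^*-13\varepsilon .$$
Rescaling $\varepsilon$ completes the proof. ∎
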